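# Calmness without Uniqueness in Linear and Analytic Convex Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We study convex semidefinite programs with real-analytic (for instance, linear or quadratic) data under canonical perturbations. Neither the solution nor the multiplier need be unique, and the two main results do not assume strict complementarity. Firstly, without any constraint qualification, we characterize the calmness of the Karush–Kuhn–Tucker mapping at an arbitrary primal–dual solution by two conditions on the nominal problem. When they fail, no Hölder order above 1/2 is possible. Secondly, under the Slater condition, we characterize the calmness of the argmin mapping, and its Hölder calmness of each order above 1/2, at the relative interior points of the optimal set. A gap follows: the Hölder order is either at least 3/4 at every solution or at most 2/3 at every solution. Both values are attained. In the first case, calmness holds at every solution if only the right-hand side is perturbed. At relative boundary points, calmness under joint perturbations is characterized only for linear semidefinite programs with a unique, strictly complementary multiplier.

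**Keywords** Calmness · Hölder error bounds · Semidefinite programming · Argmin mapping · KKT mapping

**Mathematics Subject Classification** 90C31 · 90C22 · 49J53 · 90C25 · 90C34

## 1 Introduction

This paper is motivated by the question of when the optimal set of a convex program, not assumed to be a singleton, moves at a linear rate under perturbations. For linear programs it always does, by a theorem of Robinson [1]. Cánovas, Henrion, López and Parra [2] computed the rate: the calmness modulus of the argmin mapping is a maximum over the *minimal* Karush–Kuhn–Tucker (KKT) index sets, and perturbations of the objective function do not affect it. They proposed to continue with nonlinear and with semi-infinite problems. There, calmness itself may fail, and the linear criteria do not carry over [3].

We take both steps for the problem

$$P(c,B):\qquad \text{minimize } f(x)+c'x\quad\text{subject to}\quad G(x)+B\succeq 0, \tag{1}$$

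where $f$ is convex, the matrix function $G$ is concave, and both are real-analytic on $\mathbb R^n$. The constraint is a semi-infinite system indexed by the unit sphere, whose right-hand side (RHS) is perturbed by quadratic forms. The model covers linear and convex quadratic semidefinite programs, as well as ordinary convex polynomial programs. Calmness of its KKT mapping is a standard hypothesis for the linear convergence of splitting methods [4].

The known characterizations for semidefinite programs concern isolated solutions. Strong regularity [5] and robust isolated calmness [6] force a unique primal–dual pair. The results of [7–9] allow many multipliers, but they estimate the distance to a single primal point. For multiple solutions, error bounds have been derived from conditions of strict complementarity type [10, 11]; see also [12] for finitely many convex constraints and [13] for Hölder error bounds. To our knowledge, no necessary and sufficient condition on the nominal data was available when both solution sets are allowed to be non-singletons, even for linear semidefinite programs.

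We introduce a primal condition $\mathrm P(Y)$, which depends only on the multiplier $Y$, and a dual condition $\mathrm D(x)$, which depends only on the solution $x$. The main results are the following.

- The KKT mapping is calm at $(\bar x,\bar Y)$ if and only if $\mathrm P(\bar Y)$ and $\mathrm D(\bar x)$ hold (Theorem 3.1).
- Under the Slater condition, the argmin mapping is calm at a relative interior solution $\bar x$ if and only if $\mathrm D(\bar x)$ holds and $\mathrm P(Y)$ holds for every minimal multiplier. A similar equivalence holds for each Hölder order above $1/2$ (Theorem 4.1).
- Under the Slater condition, the best Hölder order of the argmin mapping never lies strictly between $2/3$ and $3/4$ (Corollary 4.1).

In contrast with [2], perturbations of the objective function matter. We exhibit a $3\times3$ linear semidefinite program whose argmin mapping is calm in $c$ and in $B$ separately, but has joint order exactly $3/4$.

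Several ideas are borrowed. Minimal multipliers come from [2]. Testing directions against a slack matrix of maximal rank comes from facial reduction, and our two conditions are modeled on Pataki's description of badly behaved systems [14]. The comparison of upper and lower estimates of the optimal value through a linearized program follows Bonnans and Shapiro [15, Chapter 4], who also gave an example with order $2/3$. For isolated solutions, the role of an error bound for the multipliers was recognized in [7, 8].

The paper is organized as follows. Section 2 contains the notation and the geometry of the nominal solution sets. Section 3 deals with the KKT and feasible set mappings, and Sect. 4 with the argmin mapping. Section 5 lists open problems, and Sect. 6 concludes.

## 2 Preliminaries

Let $\mathbb S$ be the space of symmetric $m\times m$ matrices with a fixed block-diagonal pattern. It carries the trace inner product and the spectral norm, while $\mathbb R^n$ is Euclidean. A prime denotes transposition, and $\Pi_E$ is the orthogonal projector onto a subspace $E$. We write "$U\succeq0$ on $E$" if $v'Uv\ge0$ for all $v\in E$. The symbols ri and aff denote relative interior and affine hull, and $K$ denotes a positive constant that may change from line to line.

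Two matrix facts are used repeatedly. Since $\langle Z,Y\rangle$ is the squared Frobenius norm of $Z^{1/2}Y^{1/2}$,

$$\|ZY\|^2\le\|Z\|\,\|Y\|\,\langle Z,Y\rangle\qquad(Z,Y\succeq0). \tag{2}$$

The second fact is the *Schur test*. A symmetric $2\times2$ block matrix is positive semidefinite if its diagonal blocks are $\succeq\alpha I$ and $\succeq\beta I$, with $\alpha,\beta\ge0$, and its off-diagonal block has norm at most $\sqrt{\alpha\beta}$.

The nominal parameter is always $0$. For $q\in(0,1]$, a mapping $\mathcal M$ is *$q$-calm* at $\bar z\in\mathcal M(0)$ if there is $\kappa>0$ such that

$$d(z,\mathcal M(0))\le\kappa\|y\|^q$$

for all small $y$ and all $z\in\mathcal M(y)$ near $\bar z$. For $q=1$ this is *calmness*, and the infimum of such $\kappa$ is the modulus $\operatorname{clm}\mathcal M(0,\bar z)$. Observe that $q$-calmness passes, with the same $\kappa$, to all points of $\mathcal M(0)$ near $\bar z$.

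### 2.1 Preliminaries on the Model

Throughout, $f:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathbb S$ are real-analytic, $f$ is convex, and $v'G(\cdot)v$ is concave for each $v\in\mathbb R^m$. The parameter $(c,B)\in\mathbb R^n\times\mathbb S$ has norm $\max\{\|c\|,\|B\|\}$.

We denote by $\mathcal F(B)$ and $\mathcal S(c,B)$ the feasible and optimal sets of (1), and put $\mathcal S_0(B):=\mathcal S(0,B)$. With $L(x,Y):=f(x)-\langle Y,G(x)\rangle$, the *KKT mapping* is

$$\mathcal K(c,B):=\{(x,Y):\ \nabla L(x,Y)+c=0,\ \ Y\succeq0,\ \ G(x)+B\succeq0,\ \ (G(x)+B)Y=0\}.$$

Derivatives of $L$ are taken in $x$. By convexity, $(x,Y)\in\mathcal K(c,B)$ implies $x\in\mathcal S(c,B)$.

We assume that $\mathcal K(0,0)\neq\emptyset$. Then $\mathcal K(0,0)=X\times\Lambda$, where $X:=\mathcal S(0,0)$ and $\Lambda$ is the set of multipliers. Let $\bar f$ be the nominal optimal value. For $Y\in\Lambda$, the function $L(\cdot,Y)$ attains its minimum $\bar f$ at each point of $X$. Hence, for $x\in\mathcal F(B)$,

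$$\Gamma(x,B,Y):=f(x)-\bar f+\langle Y,B\rangle=\big[L(x,Y)-\bar f\big]+\langle Y,G(x)+B\rangle \tag{3}$$

is a sum of two nonnegative terms.

If $(x,Y)\in\mathcal K(c,B)$, then $x$ minimizes $z\mapsto L(z,Y)+c'z$, and $L(x,Y)=f(x)+\langle Y,B\rangle$. Comparing $x$ with $p\in X$ gives, for all $(p,\hat Y)\in X\times\Lambda$,

$$\Gamma(x,B,\hat Y)+\langle Y,G(p)\rangle\le\|(c,B)\|\,\big(\|x-p\|+m\|Y-\hat Y\|\big). \tag{4}$$

### 2.2 Preliminaries on the Nominal Solution Sets

We associate three subspaces with the nominal problem:

$$W:=\operatorname{span}(X-X),\qquad N:=\bigcap_{p\in X}\ker G(p),\qquad M:=\bigcap_{Y\in\Lambda}\ker Y.$$

Every multiplier has its range in $N$, so $M^\perp\subseteq N$. Concavity gives $\ker G(p)=N$ for $p\in\operatorname{ri}X$, and likewise $\ker Y=M$ for $Y\in\operatorname{ri}\Lambda$. We fix $x^\circ\in\operatorname{ri}X$, $Y^\circ\in\operatorname{ri}\Lambda$ and $\gamma\in(0,1]$ such that

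$$G(x^\circ)\succeq\gamma\Pi_{N^\perp},\qquad Y^\circ\succeq\gamma\Pi_{M^\perp}.$$

Apart from smoothness, analyticity is used only in the next lemma.

**Lemma 2.1** *On $\operatorname{aff}X$ we have $f=\bar f$ and $G\,\Pi_N=0$. On $\mathbb R^n$, the functions $f$ and $\Pi_NG\,\Pi_N$ are invariant under translations by $W$.*

*Proof* The two identities hold on a relatively open subset of $\operatorname{aff}X$, hence on all of it. A finite convex function that is constant on a line is constant on every parallel line [16, Sect. 8]. Apply this to $f$ and to $-v'G(\cdot)v$ for $v\in N$. □

**Lemma 2.2**

(i) *For $x$ in a bounded set and $x\in\mathcal F(B)$, we have $d(x,X)\le K\big(d(x,\operatorname{aff}X)+\|B\|\big)$.*

(ii) *For each $p\in X$, we have $\operatorname{aff}\Lambda=Y^\circ+\{V\in\mathbb S: V\Pi_M=0,\ DG(p)^*V=0\}$. For $Y\succeq0$ in a bounded set, $d(Y,\Lambda)\le K\,d(Y,\operatorname{aff}\Lambda)$.*

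*Proof* (i) Let $z$ be the point of $\operatorname{aff}X$ nearest to $x$, and let $\varepsilon:=\|B\|+\|G(z)-G(x)\|$. Then $G(z)\succeq-\varepsilon I$, so Lemma 2.1 gives $G(z)\succeq-\varepsilon\Pi_{N^\perp}$. By concavity, $(\gamma z+\varepsilon x^\circ)/(\gamma+\varepsilon)$ is feasible. It lies in $\operatorname{aff}X$, so it is optimal. Its distance to $z$ is at most $K\varepsilon$.

(ii) The inclusion "$\subseteq$" is clear. Conversely, for $V$ in the indicated subspace, $Y^\circ+tV\in\Lambda$ when $|t|$ is small. Now let $Z\in\operatorname{aff}\Lambda$ be nearest to $Y$, at distance $\varepsilon$. Then $Z\succeq-\varepsilon\Pi_{M^\perp}$, and $(\gamma Z+\varepsilon Y^\circ)/(\gamma+\varepsilon)\in\Lambda$. □

**Lemma 2.3** *Let $Z,U,Y\in\mathbb S$ satisfy $Z\succeq0$, $ZY=UY=0$, and $U\succeq0$ on $\ker Z$. Then there is $\mu\ge0$ such that $Z+tU+\mu t^2\Pi_{\ker Y}\succeq0$ for all small $t>0$.*

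*Proof* The matrix vanishes on the range of $Y$. Split $\ker Y$ into the range of $Z$ and $\ker Z\cap\ker Y$. For small $t$, the first diagonal block is $\succeq\alpha I$, with $\alpha>0$ independent of $\mu$. The second is $\succeq\mu t^2I$, and the off-diagonal block has norm at most $t\|U\|$. Take $\mu=\|U\|^2/\alpha$ and apply the Schur test. □

## 3 Calmness of the KKT and Feasible Set Mappings

This section has three parts. The first introduces the two conditions, the second characterizes the calmness of $\mathcal K$, and the third treats $\mathcal F$. No constraint qualification is assumed.

### 3.1 A Primal and a Dual Condition

For $Y\in\Lambda$ and $p\in X$, let

$$\mathcal C(Y):=\{w\in\mathbb R^n:\ \nabla^2L(p,Y)w=0,\quad (DG(p)w)Y=0,\quad DG(p)w\succeq0\text{ on }N\}.$$

By Lemma 2.1, this cone contains $W$. For $Y\in\Lambda$ and $x\in X$, our conditions are

$$\mathrm P(Y):\qquad \mathcal C(Y)=W,$$

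$$\mathrm D(x):\qquad \big[\,V\in\mathbb S,\ \ DG(x)^*V=0,\ \ VG(x)=0,\ \ V\succeq0\text{ on }M\,\big]\ \Longrightarrow\ V\Pi_M=0.$$

The sign restrictions are imposed on the common kernels $N$ and $M$, whereas the complementarity equations involve the given $Y$ and $x$. This is what allows us to treat relative boundary points. As in [2], we call a multiplier *minimal* if no multiplier has a strictly smaller range.

**Lemma 3.1**

(i) *The cone $\mathcal C(Y)$ does not depend on $p\in X$.*

(ii) *If $Y_1,Y_2\in\Lambda$ and $\operatorname{range}Y_1\subseteq\operatorname{range}Y_2$, then $\mathrm P(Y_1)$ implies $\mathrm P(Y_2)$. Thus $\mathrm P$ holds on $\Lambda$ if it holds at the minimal multipliers.*

(iii) *Condition $\mathrm D(x)$ is the same for all $x\in\operatorname{ri}X$; we denote it by $\mathrm D^\circ$. It is implied by $\mathrm D(x)$ for any $x\in X$.*

*Proof* The Hessian $\nabla^2L(p,Y)$ is positive semidefinite, and

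$$z'\nabla^2L(p,Y)z=z'\nabla^2f(p)z+\langle Y,-D^2G(p)(z,z)\rangle,\qquad -D^2G(p)(z,z)\succeq0.$$

Therefore

$$\nabla^2L(p,Y)z=0\iff\nabla^2f(p)z=0\ \text{ and }\ D^2G(p)(z,z)Y=0. \tag{5}$$

(i) By Lemma 2.1, $\nabla^2L(p,Y)$ and $\Pi_N(DG(p)w)\Pi_N$ do not depend on $p$, and the kernel of the Hessian contains $W$. Let $w$ lie in this kernel and let $u\in W$. Applying (5) to $z=u\pm w$ gives $D^2G(p)(u,w)Y=0$ for every $p\in X$. Hence $(DG(p)w)Y$ is constant on $X$.

(ii) By (5), $\mathcal C(Y_2)\subseteq\mathcal C(Y_1)$.

(iii) At a relative interior point, $VG(x)=0$ means that the range of $V$ lies in $N$. For such $V$ we have $VG(p)=0$ on $X$, and $DG(p)^*V$ is independent of $p\in X$ by Lemma 2.1. □

The next lemma shows what happens when one of the conditions fails.

**Lemma 3.2** *The following statements hold for some $\eta>0$ and all small $t>0$.*

(i) *Suppose that $\mathrm P(Y)$ fails, and let $p\in\operatorname{ri}X$. There are $(x_t,Y)\in\mathcal K(c_t,B_t)$ with $x_t\to p$, $\|(c_t,B_t)\|=O(t^2)$ and $d(x_t,X)\ge\eta t$. If $f$ is quadratic and $G$ is affine, then $c_t=0$.*

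(ii) *Suppose that $\mathrm D(x)$ fails, and let $Y\in\operatorname{ri}\Lambda$. There are $(x,Y_t)\in\mathcal K(c_t,0)$ with $Y_t\to Y$, $\|c_t\|=O(t^2)$ and $d(Y_t,\Lambda)\ge\eta t$.*

*Proof* (i) Take $w\in\mathcal C(Y)\setminus W$ and put $x_t:=p+tw$. Since $\ker G(p)=N$, Lemma 2.3 gives

$$Z_t:=G(p)+tDG(p)w+\mu t^2\Pi_{\ker Y}\succeq0,\qquad Z_tY=0.$$

Put $B_t:=Z_t-G(x_t)$ and $c_t:=-\nabla L(x_t,Y)$. Both are $O(t^2)$, the second because $\nabla L(p,Y)=0$ and $\nabla^2L(p,Y)w=0$. If $L(\cdot,Y)$ is quadratic, then $c_t=0$. Finally, $d(x_t,X)\ge t\,d(w,W)$.

(ii) Let $V$ violate $\mathrm D(x)$. Lemma 2.3 gives

$$Y_t:=Y+tV+\mu t^2\Pi_{\ker G(x)}\succeq0,\qquad Y_tG(x)=0.$$

Then $c_t:=-\nabla L(x,Y_t)=O(t^2)$, and $d(Y_t,\Lambda)\ge\|Y_t\Pi_M\|\ge t\|V\Pi_M\|-\mu t^2$. □

When the conditions hold, they give growth estimates. It is essential that the primal estimate is uniform in the multiplier and the dual estimate is uniform in the solution.

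**Lemma 3.3** *Let $(\bar x,\bar Y)\in X\times\Lambda$.*

(i) *If $\mathrm P(\bar Y)$ holds, then*

$$d(x,X)^2\le K\big(\Gamma(x,B,Y)+\|B\|^2\big) \tag{6}$$

*for all $B$, all $x\in\mathcal F(B)$ near $\bar x$, and all $Y\in\Lambda$ near $\bar Y$.*

(ii) *If $\mathrm D(\bar x)$ holds, then*

$$d(Y,\Lambda)^2\le K\big(\langle Y,G(p)\rangle+\|\nabla L(p,Y)\|^2\big) \tag{7}$$

*for all $Y\succeq0$ in a given bounded set and all $p\in X$ near $\bar x$.*

*Proof* (i) Otherwise there are $x_k\in\mathcal F(B_k)$ and $Y_k\in\Lambda$ with $(x_k,Y_k)\to(\bar x,\bar Y)$, $d_k:=d(x_k,X)>0$, and

$$\Gamma(x_k,B_k,Y_k)=o(d_k^2),\qquad B_k=o(d_k).$$

Write $x_k=p_k+d_kw_k$, where $p_k\in X$ is nearest to $x_k$, and assume that $w_k\to w$. Put $U:=DG(\bar x)w$. Then

$$Z_k:=G(x_k)+B_k=G(p_k)+d_kU+o(d_k).$$

Since $Z_k\succeq0$ and $G(p_k)$ vanishes on $N$, we get $U\succeq0$ on $N$.

Both terms on the right of (3) are $o(d_k^2)$. Expanding the first at its minimizer $p_k$ gives $w'\nabla^2L(\bar x,\bar Y)w=0$. The second, together with (2), gives $Z_kY_k=o(d_k)$. As $G(p_k)Y_k=0$, it follows that $U\bar Y=0$.

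Thus $w\in\mathcal C(\bar Y)=W$, so $d(x_k,\operatorname{aff}X)=o(d_k)$. Lemma 2.2(i) now yields $d_k=o(d_k)$, a contradiction.

(ii) Otherwise there are $p_k\to\bar x$ in $X$ and bounded $Y_k\succeq0$ with $d_k:=d(Y_k,\Lambda)>0$ and

$$\langle Y_k,G(p_k)\rangle/d_k^2\to0,\qquad\nabla L(p_k,Y_k)/d_k\to0.$$

Write $Y_k=\hat Y_k+d_kV_k$, where $\hat Y_k\in\Lambda$ is nearest to $Y_k$, and assume that $V_k\to V$. Clearly $V\succeq0$ on $M$. Using (2), we obtain

$$V_kG(p_k)=Y_kG(p_k)/d_k\to0,\qquad DG(p_k)^*V_k=-\nabla L(p_k,Y_k)/d_k\to0.$$

Condition $\mathrm D(\bar x)$ gives $V\Pi_M=0$. By Lemma 2.2(ii), $V$ is parallel to $\operatorname{aff}\Lambda$, and $d_k\le Kd_k\|V_k-V\|$. This is a contradiction. □

### 3.2 The KKT Mapping

**Theorem 3.1** *For any $(\bar x,\bar Y)\in\mathcal K(0,0)$, the following are equivalent:*

(i) *$\mathcal K$ is calm at $(\bar x,\bar Y)$;*

(ii) *$\mathcal K$ is $q$-calm at $(\bar x,\bar Y)$ for some $q>1/2$;*

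(iii) *$\mathrm P(\bar Y)$ and $\mathrm D(\bar x)$ hold.*

*Proof* Clearly (i) implies (ii). Under (ii), $\mathcal K$ is also $q$-calm at nearby pairs $(p,\bar Y)$ and $(\bar x,Y)$ with $p\in\operatorname{ri}X$ and $Y\in\operatorname{ri}\Lambda$. If (iii) failed, Lemma 3.2 would give $\eta t=O(t^{2q})$, which is impossible.

Assume (iii). Take $(x,Y)\in\mathcal K(c,B)$ near $(\bar x,\bar Y)$, and let $p\in X$ and $\hat Y\in\Lambda$ be nearest to $x$ and $Y$. Put

$$\delta:=\|(c,B)\|,\qquad\alpha:=\|x-p\|,\qquad\beta:=\|Y-\hat Y\|.$$

Both terms on the left of (4) are nonnegative. Hence (6) gives

$$\alpha^2\le K\delta(\alpha+\beta+\delta).$$

Since $\nabla L(x,Y)=-c$, we have $\|\nabla L(p,Y)\|\le\delta+K\alpha$. So (4) and (7) give

$$\beta^2\le K\delta(\alpha+\beta+\delta)+K\alpha^2.$$

Consequently $(\alpha+\beta)^2\le K\delta(\alpha+\beta+\delta)$, and therefore $\alpha+\beta\le K\delta$. □

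Combining the theorem with Lemma 3.1, we obtain the following.

**Corollary 3.1** *The pairs at which $\mathcal K$ is calm form a product set. If this set is nonempty, it contains $\operatorname{ri}X\times\operatorname{ri}\Lambda$.*

*Remark 3.1* Let $f$ be quadratic and $G$ affine.

(i) If all blocks have size one, we may take $\mu=0$ in Lemma 2.3. The curves of Lemma 3.2 would then stay in $\mathcal K(0,0)$, so neither condition can fail. This is the convex quadratic case of Robinson's theorem [1].

(ii) If $\operatorname{rank}G(\bar x)+\operatorname{rank}\bar Y=m$, then $\ker G(\bar x)=N=M^\perp=\operatorname{range}\bar Y$. Condition $\mathrm D(\bar x)$ is then immediate. Moreover, $\bar x+tw\in X$ for $w\in\mathcal C(\bar Y)$ and small $t$. Hence $\mathcal K$ is calm at every strictly complementary pair.

### 3.3 Application to the Feasible Set Mapping

Here we take $f=0$, so that $X=\mathcal F(0)$ and $0\in\Lambda$. Condition $\mathrm P(0)$ reads

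$$DG(x^\circ)w\succeq0\text{ on }N\quad\Longrightarrow\quad w\in W. \tag{8}$$

**Corollary 3.2** *Let $\mathcal F(0)\ne\emptyset$. If (8) holds, then $\mathcal F$ is calm at every feasible point. Otherwise, it is not $q$-calm at any feasible point for any $q>1/2$. For $\bar x\in\operatorname{ri}\mathcal F(0)$,*

$$\operatorname{clm}\mathcal F(0,\bar x)=\sup\{d(w,W):\ DG(\bar x)w+I\succeq0\text{ on }N\}.$$

*Proof* The first two assertions are Lemmas 3.3(i) and 3.2(i) with $Y=0$.

Let $w$ be admissible in the supremum. Lemma 2.3 gives $\bar x+tw\in\mathcal F((t+O(t^2))I)$, which proves "$\ge$". Conversely, let $x\in\mathcal F(B)$ with $B\neq0$. By concavity, $(x-\bar x)/\|B\|$ is admissible. Since $d(x,X)=d(x-\bar x,W)$ for $x$ near $\bar x$, we obtain "$\le$". □

*Remark 3.2* For affine $G$, condition (8) restates Pataki's criterion for a well-behaved system [14]. In general, let $g:=\lambda_{\max}(-G)$. By [2, Theorem 2.1 and Remark 2.1], $\mathcal F$ is calm at $\bar x$ exactly when

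$$0\notin\limsup_{x\to\bar x,\ g(x)>0}\partial g(x).$$

Corollary 3.2 decides this from (8), and shows that the answer is the same at all feasible points.

## 4 Calmness and Hölder Orders of the Argmin Mapping

Throughout this section we assume the *Slater condition*: $G(\hat x)\succ0$ for some $\hat x$. Then $\Lambda$ is compact. Moreover, if $x_k\in\mathcal S(c_k,B_k)$ converges and $(c_k,B_k)\to0$, then associated multipliers exist for large $k$, are bounded, and accumulate only in $\Lambda$ (see [15]).

We begin with an example showing that the relative boundary of $X$ behaves differently from its relative interior.

*Example 4.1* With a single block, let $f(x)=x_4$ and

$$G(x)=\begin{pmatrix}x_1&x_2&0\\x_2&1-x_1&x_3\\0&x_3&x_4\end{pmatrix}.$$

The Slater condition holds, and $X$ is the disc $\{x:\ x_3=x_4=0,\ x_2^2\le x_1(1-x_1)\}$. The only multiplier is $e_3e_3'$, and it is strictly complementary to the points of $\operatorname{ri}X$. For $s>0$, put

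$$x^s=\frac{(s^2,s,s^3,s^6)'}{1+s^2},\qquad c^s=(s^4,0,0,0)',\qquad B^s=\frac{s^4}{1+s^2}(e_1e_3'+e_3e_1').$$

Let $z=(s,1,s^3)'$ and $y=(-s^2,0,1)'$. Then

$$G(x^s)+B^s=\frac{zz'}{1+s^2},\qquad y'z=0,\qquad DG^*(yy')=\nabla f+c^s.$$

Hence $x^s\in\mathcal S(c^s,B^s)$. The perturbation has size $s^4$, while $d(x^s,X)\ge s^3/(1+s^2)$. So $\mathcal S$ is not $q$-calm at $0$ for any $q>3/4$.

Nevertheless, $\mathcal S(\cdot,0)$ is calm at $0$, because $d(x,X)^2\le2x_4\le2\|c\|\,d(x,X)$ for $x\in\mathcal S(c,0)$ near $0$. By Remark 3.1(ii) and Corollary 4.1 below, $\mathcal S_0$ is also calm at $0$, and $\mathcal S$ is $3/4$-calm there.

### 4.1 The Multiplier System and the Linearized Program

Let $\mathbb S_N^+$ be the cone of positive semidefinite matrices of $\mathbb S$ with range in $N$. By Lemma 2.1, the quantities

$$a:=\nabla f(p),\qquad r(Y):=\|\nabla L(p,Y)\|\quad(Y\in\mathbb S_N^+)$$

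do not depend on $p\in X$, and $\Lambda$ is the zero set of $r$. By concavity, a positive multiple $u$ of $\hat x-x^\circ$ satisfies $DG(p)u\succeq I$ on $N$ for all $p\in X$. Pairing this inequality with $Y$ gives

$$\operatorname{tr}Y\le K(1+r(Y))\qquad(Y\in\mathbb S_N^+). \tag{9}$$

For $h\in(0,1]$, we consider the following error bound for the nominal multiplier system:

$$\mathrm E(h):\qquad d(Y,\Lambda)\le K\,r(Y)^h\quad\text{for all }Y\in\mathbb S_N^+\text{ with }r(Y)\le1.$$

For $H\in\mathbb S$ and $\rho>0$, define

$$\varphi(H):=\max_{Y\in\Lambda}\{-\langle Y,H\rangle\},$$

$$\varphi_\rho(H):=\min\{a'w:\ DG(p)w+H\succeq0\text{ on }N,\ \|w\|\le\rho\},$$

with $\min\emptyset=+\infty$. The last program is also independent of $p\in X$. The minimax theorem with one compact set [16, Corollary 37.3.2] gives

$$\varphi_\rho(H)=\sup_{Y\in\mathbb S_N^+}\{-\langle Y,H\rangle-\rho\,r(Y)\}\ \ge\ \varphi(H).$$

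Let $d_*$ be the distance for the norm dual to the spectral norm. Exchanging two suprema, we obtain

$$e(\rho):=\sup_{\|H\|\le1}\{\varphi_\rho(H)-\varphi(H)\}=\sup_{Y\in\mathbb S_N^+}\{d_*(Y,\Lambda)-\rho\,r(Y)\}. \tag{10}$$

The function $e$ is nonnegative and nonincreasing.

**Lemma 4.1**

(i) *$\mathrm E(h)$ holds if and only if, for some $K$, we have $e(Kt^{h-1})\le Kt^h$ for all $t\in(0,1]$.*

(ii) *$\mathrm E(h)$ holds for some $h>0$. In particular, $e(\rho)\to0$ as $\rho\to\infty$.*

(iii) *$\mathrm D^\circ$ implies $\mathrm E(1)$, and $\mathrm E(h)$ with $h>1/2$ implies $\mathrm D^\circ$.*

*Proof* (i) By $\mathrm E(h)$ and (9), every $Y\in\mathbb S_N^+$ satisfies

$$d_*(Y,\Lambda)\le K\big(r(Y)^h+r(Y)\big)\le K\big(t^h+2t^{h-1}r(Y)\big).$$

Now use (10). For the converse, apply (10) with $t=r(Y)$.

(ii) The set $\{Y\in\mathbb S_N^+: r(Y)\le1\}$ is semialgebraic, and it is compact by (9). On it, $r$ and $d(\cdot,\Lambda)$ are continuous semialgebraic functions with the same zeros. By the Łojasiewicz inequality [17, Corollary 2.6.7], some power of the second is bounded by a multiple of the first.

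(iii) The first assertion is (7) with $p=x^\circ$. The second follows from Lemma 3.2(ii) with $x=x^\circ$, where $Y_t\in\mathbb S_N^+$ and $r(Y_t)=O(t^2)$. □

The next lemma turns feasible points of the linearized program into feasible points of (1). The cost of doing so grows near the relative boundary of $X$.

**Lemma 4.2** *For each bounded subset of $X$ there is $K$ with the following property. Let $p$ belong to the subset, let $0<\theta\le1$, and suppose that*

$$G(p)\succeq\theta\Pi_{N^\perp},\qquad DG(p)w+B\succeq0\text{ on }N,\qquad\|w\|+\|B\|\le s\le\theta/K.$$

*Then there is $z\in\mathcal F(B)$ with $\|z-p\|\le Ks$ and $f(z)\le\bar f+a'w+Ks^2/\theta$.*

*Proof* Let $z:=p+w+\tau u$, where $0\le\tau\le s\le1$, and split $G(z)+B$ according to $N^\perp\oplus N$. By Taylor's formula, there is a constant $K_1\ge1$ such that the diagonal blocks are $\succeq(\theta-K_1s)I$ and $\succeq(\tau-K_1s^2)I$, and the off-diagonal block has norm at most $K_1s$.

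If $s\le\theta/(3K_1^2)$, we may choose $\tau:=3K_1^2s^2/\theta$. The two lower bounds are then at least $\theta/2$ and $2K_1^2s^2/\theta$, so the Schur test gives $z\in\mathcal F(B)$. Finally, $f(z)\le\bar f+a'w+K(\tau+s^2)$. □

### 4.2 The Characterization and the Gap

**Theorem 4.1** *Assume the Slater condition. Let $h\in(0,1]$ and $q:=1/(2-h)$. The following are equivalent:*

(i) *$\mathcal S$ is $q$-calm at some point of $X$;*

(ii) *$\mathcal S$ is $q$-calm at every point of $\operatorname{ri}X$;*

(iii) *$\mathrm P(Y)$ holds for every minimal multiplier $Y$, and $\mathrm E(h)$ holds.*

*In that case, at every point of $X$, the mapping $\mathcal S_0$ is $q$-calm and $\mathcal S$ is $(2+h)/4$-calm. For $h=1$, condition $\mathrm E(h)$ is equivalent to $\mathrm D^\circ$.*

*Proof* The last sentence is Lemma 4.1(iii), and (ii) trivially implies (i).

*Consequences of (iii).* Fix $\bar x\in X$. By Lemma 3.1(ii) and the compactness of $\Lambda$, estimate (6) holds near $\bar x$ with one constant for all $Y\in\Lambda$.

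Let $x\in\mathcal S(c,B)$ be near $\bar x$, with $\delta:=\|(c,B)\|>0$ small, and put $d:=d(x,X)$. Choose $Y\in\Lambda$ with $\varphi(B)=-\langle Y,B\rangle$. For $t\in(0,1]$, Lemma 4.1(i) applied to $H=B/\delta$ provides $w$ such that $DG(x^\circ)w+B\succeq0$ on $N$ and

$$\|w\|+\delta\le s:=K\delta t^{h-1},\qquad a'w\le-\langle Y,B\rangle+K\delta t^h.$$

Let $p$ lie in a fixed bounded subset of $X$, with $G(p)\succeq\theta\Pi_{N^\perp}$, $0<\theta\le1$, and $s/\theta$ small. Take $z$ from Lemma 4.2. The optimality of $x$ gives $f(x)\le f(z)+\|c\|\,\|z-x\|$, so

$$\Gamma(x,B,Y)\le K\delta t^h+Ks^2/\theta+\|c\|\,(\|x-p\|+Ks).$$

Since $\delta\le s$, estimate (6) yields

$$d^2\le K\big(\delta t^h+s^2/\theta+\|c\|\,\|x-p\|\big). \tag{11}$$

Let $p_x\in X$ be nearest to $x$. We use (11) in three ways.

- If $\bar x\in\operatorname{ri}X$, take $p=p_x$, a fixed $\theta$, and $t=\delta^q$. Then $\delta t^h=t^2$ and $s=Kt$. Hence $d^2\le K(t^2+\delta d)$, and $d\le K\delta^q$. This proves (ii).
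- If $c=0$, take $p=x^\circ$, $\theta=\gamma$ and $t=\delta^q$. Again $d\le K\delta^q$, now for arbitrary $\bar x\in X$.
- In general, take $t=\delta^{1/2}$, $p=p_x+\delta^{h/2}(x^\circ-p_x)$ and $\theta=\gamma\delta^{h/2}$. Concavity gives $G(p)\succeq\theta\Pi_{N^\perp}$, and $s/\theta=K\delta^{1/2}$ is small. We obtain $d^2\le K(\delta^{1+h/2}+\delta d)$, so $d\le K\delta^{(2+h)/4}$.

*Proof that (i) implies (iii).* The mapping $\mathcal S$ is $q$-calm, with some constant $\kappa$, at a point $p\in\operatorname{ri}X$. Since $q>1/2$, Lemma 3.2(i) gives $\mathrm P(Y)$ for all $Y\in\Lambda$.

To prove $\mathrm E(h)$, suppose first that $h<1$. For large $\rho$, define $\delta>0$ by $\kappa\delta^q=\delta\rho$. Then $\delta\rho^2$ is a constant multiple of $\rho^{-h/(1-h)}$, and so it tends to $0$.

Let $\|H\|\le1$; the estimates below are uniform in $H$. By Lemma 4.1(ii), $\varphi_{2\rho}(H)$ is finite, and it is attained at some $w$. Lemma 4.2, applied to $(\delta w,\delta H)$, gives $z\in\mathcal F(\delta H)$ with

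$$f(z)+\delta\|z-p\|\le\bar f+\delta\varphi_{2\rho}(H)+K\delta^2\rho^2. \tag{12}$$

By (3), $f\ge\bar f+\delta\varphi(H)$ on $\mathcal F(\delta H)$. Hence $f+\delta\|\cdot-p\|$ has a minimizer $x$ on this set, and (12) gives

$$\|x-p\|\le e(2\rho)+K\delta\rho^2\to0.$$

By the subdifferential sum rule, $x\in\mathcal S(c,\delta H)$ for some $c$ with $\|c\|\le\delta$. So, for large $\rho$, we have $d(x,X)\le\kappa\delta^q=\delta\rho$.

The concavity of $G$ now shows that $(x-p_x)/\delta$ is feasible for the program defining $\varphi_\rho(H)$. The convexity of $f$ then gives $f(x)\ge\bar f+\delta\varphi_\rho(H)$. Comparing with (12) and taking the supremum over $H$, we find

$$e(\rho)\le e(2\rho)+K\rho^{-h/(1-h)}.$$

Sum this inequality over $\rho,2\rho,4\rho,\dots$ Since $e$ tends to $0$, we get $e(\rho)\le K\rho^{-h/(1-h)}$ for all large $\rho$. By Lemma 4.1(i), $\mathrm E(h)$ holds.

If $h=1$, then $\mathcal S$ is also $4/5$-calm. The case just proved gives $\mathrm E(3/4)$, and Lemma 4.1(iii) gives $\mathrm E(1)$. □

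Define the *order* of $\mathcal S$ at $\bar x$ as the supremum of the $q\in(0,1]$ for which $\mathcal S$ is $q$-calm at $\bar x$, or as $0$ if there is none.

**Corollary 4.1** *Under the Slater condition, exactly one of the following cases occurs.*

(a) *$\mathrm P(Y)$ fails for some minimal multiplier. Then the order is at most $1/2$ at every solution.*

(b) *$\mathrm P(Y)$ holds for all minimal multipliers, and $\mathrm D^\circ$ fails. Then the order lies in $(1/2,2/3]$ at every solution.*

(c) *$\mathrm P(Y)$ holds for all minimal multipliers, and $\mathrm D^\circ$ holds. Then $\mathcal S$ is $3/4$-calm and $\mathcal S_0$ is calm at every solution. Moreover, $\mathcal S$ is calm at every $\bar x$ satisfying $\mathrm D(\bar x)$, and in particular on $\operatorname{ri}X$.*

*Proof* Each $q\in(1/2,1]$ has the form $1/(2-h)$, and $q>2/3$ means $h>1/2$. So everything follows from Theorem 4.1 and Lemma 4.1, except the assertion involving $\mathrm D(\bar x)$. Along a sequence violating calmness at such a point, the multipliers would have a subsequence converging to some $\bar Y\in\Lambda$. This contradicts Theorem 3.1 at $(\bar x,\bar Y)$. □

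Example 4.1 shows that the order $3/4$ occurs. The following variant of [15, Example 4.54] shows that $2/3$ occurs as well.

*Example 4.2* With a single $2\times2$ block, let $f(x)=x_1+x_2^2$ and $G(x)=\operatorname{diag}(x_1,x_2)$. Then $X=\{0\}$ and $\Lambda=\{e_1e_1'\}$. The matrix $V=e_1e_2'+e_2e_1'$ violates $\mathrm D^\circ$, so the order is at most $2/3$.

Let $x\in\mathcal S(c,B)$ with $\delta=\|(c,B)\|$ small, and put $y_i:=x_i+B_{ii}\ge0$. Optimality gives

$$y_1y_2=B_{12}^2,\qquad(1+c_1)y_1=y_2(2y_2-2B_{22}+c_2).$$

Hence $y_2^2(2y_2+O(\delta))=O(\delta^2)$. It follows that $y_2=O(\delta^{2/3})$ and $y_1=O(\delta^{4/3})$, so the order is exactly $2/3$.

For linear and quadratic programs with bounded optimal set, the same conditions also characterize stability under RHS perturbations alone.

**Corollary 4.2** *Assume the Slater condition. Let $f$ be convex quadratic (possibly linear), $G$ affine and $X$ bounded. Let $h\in(0,1]$ and $q=1/(2-h)$. Then $\mathcal S_0$ is $q$-calm at every point of $X$ if and only if condition (iii) of Theorem 4.1 holds. In particular, if this is so for some $q>2/3$, then $\mathcal S_0$ is calm at every point of $X$.*

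*Proof* Only necessity remains to be shown. Lemma 3.2(i), with $c_t=0$, gives $\mathrm P(Y)$ for every $Y\in\Lambda$.

The convex function $\max\{f-\bar f,\lambda_{\max}(-G)\}$ has the nonempty bounded sublevel set $X$, so all its sublevel sets are bounded. Together with the Slater condition, this implies that $\mathcal S_0(B)$ is nonempty for small $B$ and lies in any prescribed neighborhood of $X$. By the compactness of $X$, there is $\kappa$ such that $d(x,X)\le\kappa\|B\|^q$ for all small $B$ and all $x\in\mathcal S_0(B)$.

The proof of $\mathrm E(h)$ in Theorem 4.1 now applies with any $x\in\mathcal S_0(\delta H)$ in place of the penalized minimizer. The last assertion follows from Lemma 4.1(iii). □

*Remark 4.1* If all blocks have size one, then $\mathrm D(x)$ always holds, by the argument of Remark 3.1(i). Thus case (b) and the loss of calmness on the relative boundary do not occur in ordinary analytic convex programming.

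### 4.3 An Outer Limit Criterion on the Relative Boundary

Corollary 4.1(c) leaves calmness undecided at relative boundary points where $\mathrm D(\bar x)$ fails. In the situation of Example 4.1, it is decided by an outer limit of subspaces.

**Theorem 4.2** *Assume the Slater condition. Let $f$ and $G$ be affine, and suppose that $\Lambda=\{\bar Y\}$ with $\operatorname{range}\bar Y=N$. Put $\mathcal A:=DG$ and*

$$\mathcal V:=\{V\in\mathbb S:\ \mathcal A^*V=0,\ \Pi_MV\Pi_M=0\}.$$

*Then $\mathcal S$ is calm at $\bar x\in X$ if and only if*

$$\{(\mathcal Aw)\bar Y:\ w\in\mathbb R^n\}\ \cap\ \limsup_{p\to\bar x,\ p\in X}G(p)\mathcal V=\{0\}. \tag{13}$$

*Proof* Here $M=N^\perp$. As in Remark 3.1(ii), $(\mathcal Aw)\bar Y=0$ holds exactly when $w\in W$.

Assume (13), and suppose that calmness fails. Take $x_k\in\mathcal S(c_k,B_k)$ with $x_k\to\bar x$ and $\delta_k:=\|(c_k,B_k)\|=o(d_k)$, where $d_k:=d(x_k,X)>0$. Write $x_k=p_k+d_kw_k$, with $p_k\in X$ nearest to $x_k$, and assume that $w_k\to w$. Let $Y_k\to\bar Y$ be associated multipliers.

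Inequality (4) with $p=x^\circ$ gives $\Pi_MY_k\Pi_M=O(\delta_k)$. Also, $\mathcal A^*(Y_k-\bar Y)=c_k$. Hence $Y_k=\bar Y+V_k+O(\delta_k)$ with $V_k\in\mathcal V$, and

$$0=(G(x_k)+B_k)Y_k=G(p_k)V_k+d_k(\mathcal Aw)\bar Y+o(d_k).$$

By (13), $w\in W$. Lemma 2.2(i) then gives $d_k=o(d_k)$, a contradiction.

Conversely, suppose that $U=\mathcal Aw$ and $0\ne U\bar Y=-\lim_kG(p_k)V_k$, with $V_k\in\mathcal V$ and $p_k\to\bar x$ in $X$. By continuity, we may take $p_k\in\operatorname{ri}X$. Multiplying on the left by $\Pi_N$ shows that $\Pi_NU\Pi_N=0$.

Put $J_k:=\Pi_MV_k\bar Y^\dagger$, where $\dagger$ denotes the pseudoinverse. Then $J_k^2=0$ and $G(p_k)J_k\to-U\Pi_N$. For fixed $k$ and small $t>0$, the matrices

$$Z(t):=(I-tJ_k)'\big(G(p_k)+t\,\Pi_MU\Pi_M\big)(I-tJ_k),$$

$$Y(t):=(I+tJ_k)\big(\bar Y+t\,\Pi_NV_k\Pi_N\big)(I+tJ_k)'$$

are positive semidefinite and have zero product. The derivative of $Y(t)$ at $0$ is $V_k$. That of $Z(t)$ is

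$$U_k:=\Pi_MU\Pi_M-G(p_k)J_k-J_k'G(p_k),$$

which tends to $U$. Thus $p_k+tw\in\mathcal S(c,B)$ with $c=O(t^2)$ and $B=t(U_k-U)+O(t^2)$.

If $\mathcal S$ were calm at $\bar x$ with constant $\kappa$, letting $t\to0$ would give $d(w,W)\le\kappa\|U_k-U\|$ for all large $k$. This is impossible, since $w\notin W$. □

In Example 4.1, $G(p)\mathcal V$ is spanned by $(p_1,p_2,0)'e_3'$, while $(\mathcal Aw)\bar Y=(0,w_3,w_4)'e_3'$. So the origin is the only point of the disc at which $\mathcal S$ is not calm.

## 5 Perspectives

Three problems remain open. The first is to extend Theorem 4.2 to several multipliers and to problems without strict complementarity. In case (c) of Corollary 4.1, at a general relative boundary point where $\mathrm D(\bar x)$ fails, we have shown only that the order lies between $3/4$ and $1$. We also do not know whether the bound $(2+h)/4$ is attained for $h<1$.

The second problem is to compute the moduli. Apart from Corollary 3.2, our results decide whether a modulus is finite, but do not give its value. By Example 4.1, a formula for $\operatorname{clm}\mathcal S$ must take perturbations of the objective function into account, unlike the formula of [2].

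The third is to treat the argmin mapping without the Slater condition, where multipliers of the perturbed problems may be unbounded or may not exist.

## 6 Conclusions

For convex semidefinite programs with analytic data, calmness of the KKT mapping at any primal–dual solution is equivalent to one condition on the multiplier and one condition on the solution. Under the Slater condition, the same two conditions decide the calmness of the argmin mapping on the relative interior of the optimal set. As in linear programming, only minimal multipliers have to be examined.

Two features have no counterpart in linear programming. The multiplier system may lack a linear error bound, and this lowers the order to at most $2/3$ at every solution. Perturbations of the objective function and of the RHS may also interact on the relative boundary of the optimal set. When calmness holds in the relative interior, this interaction can lower the order to $3/4$, but no further.
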